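# FedLALR Under Heavy Tails: The Synchronization Rule Determines the Exact Speedup

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning with adaptive clients, the server must merge optimizer states as well as models. FedLALR, a local version of AMSGrad, can average or maximize the second moments, and can average or restart the momentum. For bounded gradients, all of these versions have the same linear speedup guarantee. We show that they differ polynomially when the noise has only a finite $p$-th moment, $1<p<2$. For a broad class of server rules, we determine the sample complexity on smooth non-convex problems up to constants. It depends on the second-moment rule through a single number, which we call its capacity. With $N$ clients, maximizing gives speedup $\Theta(N)$, whereas averaging gives $\Theta(N^{1+p(2-p)/(4p-4)})$ when the momentum is restarted. Averaging the momentum caps the speedup at $NK^{1/(p-1)}$, where $K$ is the local interval. Hence communicating less often can reduce the number of gradients required.

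## I. Introduction

Federated learning trains one model on data that stay with $N$ clients. Since communication is expensive, each client takes $K$ local steps in each of $T$ rounds [2]. When these steps are adaptive, the clients finish a round with different optimizer states, and the server needs a rule for merging them.

Sun et al. [1] proposed FedLALR, in which each client runs AMSGrad [3] with its own learning rates. Their main algorithm averages the momenta and the second moments. Their Corollary 2 restarts the momentum instead, and their Corollary 3 takes the maximum of the second moments. Under bounded stochastic gradients, all three receive the bound $O(1/\sqrt{NKT})$ on the squared gradient norm, which is also the rate of local SGD. This bound does not tell us whether the rule matters, or whether client-specific rates gain anything.

We ask: **what is the true speedup of FedLALR, as a function of its synchronization rule?**

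We answer this for noise with a finite $p$-th moment. We assign to each second-moment rule a capacity $\mu\in[1,4N]$, and put

$$
H=\begin{cases}\mu^{1-p/2}&\text{if the momentum is restarted},\\ \min\{\mu^{1-p/2},K\}&\text{if the momentum is averaged}.\end{cases}\tag{1}
$$

For small $\varepsilon$, optimally tuned FedLALR needs $\Theta\big((\varepsilon^{-2p}/H)^{1/(p-1)}\big)$ gradients in total to reach gradient norm $\varepsilon$. Its speedup over one client is therefore $\Theta(NH^{1/(p-1)})$.

The analysis has two main difficulties. An outlier changes the weights of gradients already stored in the momentum, so the local update is not a martingale sum. Momentum averaging also carries outliers into the next round, where the denominator that damped them has been diluted. We handle the first by summation by parts, and the second by truncating at a separate, higher level.

Our contributions are as follows.

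- We prove a dimension-free upper bound for non-IID clients, with no bounded-gradient assumption and no added clipping.
- We prove a matching lower bound for every base learning rate, initial denominator and $\beta_2$. It holds even for the best point visited by any client.
- We separate the versions of FedLALR from one another and from local methods with shared learning rates. With enough clients, FedLALR improves from the exponent of SGD to the optimal exponent.

## II. Related work

**Adaptive SGD methods.** Under $p$-th moment noise, the optimal non-convex complexity is $\varepsilon^{-(3p-2)/(p-1)}$ [4], while that of SGD is $\varepsilon^{-2p/(p-1)}$ [5]. Yang et al. [6] showed that outliers can slow AMSGrad-norm by inflating its running maximum. Liu [7] analyzed unclipped AdaGrad, and Jin et al. [8] found sharp, suboptimal rates for Adam with $\beta_2=1-1/T$. Kim and Fan [9] attained the optimal exponent with Adam, using long momentum and large tuned offsets. These results concern one machine.

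Like [9] and the clipping literature, we split the noise at the scale of a tuned denominator. Our lower bound uses the inflation effect of [6]. It also uses the idea of Drori and Shamir [10] that noise in fresh coordinates can cancel progress along a slope. A related cancellation appears in [9].

**Federated optimization.** Chen et al. [11] and Wang et al. [12] showed that naive local adaptivity can prevent convergence to a stationary point. Yu et al. [13] proved linear speedup for local momentum SGD, and we use the auxiliary iterate familiar from that work and [1]. Cheng and Glasgow [14] proved benefits of local steps for clipped Local Adam over minibatch baselines.

For heavy tails, Yang et al. [15] obtained the optimal exponent with linear speedup by explicit clipping. Lee et al. [16] also clip, and note that preconditioning resembles soft clipping. Belilovsky et al. [17] emphasize that transforming gradients before averaging affects scaling with the number of workers. We know of no published result that determines the complexity as a function of the synchronization rule.

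## III. Methodology

### A. Preliminary

We minimize $f=\frac1N\sum_{i=1}^Nf_i$ over $\mathbb R^d$, where $f_i(x)=\mathbb E_{\zeta\sim D_i}f_i(x,\zeta)$. All samples are independent, and $n=NKT$ is their total number.

**Notations.** Products, quotients, powers, absolute values and inequalities of vectors are coordinatewise. The Euclidean norm is $\|\cdot\|$, and $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. A bar denotes the average over clients.

### B. FedLALR with a general server rule

**Algorithm 1.** Fix $\alpha,\lambda>0$ and $\beta_1,\beta_2\in[0,1)$. Start from $x_0$, $m_0=0$ and $\tau_0=\lambda\mathbf 1$. In round $t=0,\dots,T-1$:

1. Client $i$ sets $x_{t,1,i}=x_t$, $m_{t,0,i}=m_t$ and $v_{t,0,i}=\hat v_{t,0,i}=\tau_t^2$.
2. For $k=1,\dots,K$, it draws a stochastic gradient $g_k$ at $x_k$ and computes, with $t,i$ suppressed,
$$
\begin{aligned}
m_k&=\beta_1m_{k-1}+(1-\beta_1)g_k,& v_k&=\beta_2v_{k-1}+(1-\beta_2)g_k^2,\\
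\hat v_k&=\max(\hat v_{k-1},v_k),& x_{k+1}&=x_k-\alpha m_k/\tau_k,\quad \tau_k=\sqrt{\hat v_k}.
\end{aligned}
$$
3. The server sets $x_{t+1}=\bar x_{t,K+1}$ and, coordinatewise, $\tau_{t+1}=\mathcal A(\tau_{t,K,1},\dots,\tau_{t,K,N})$.
4. It sets $m_{t+1}=\bar m_{t,K}$ (*averaging*) or $m_{t+1}=0$ (*restart*).

We count $\beta_1=0$ as restart. The parameter $\lambda$ is called $\epsilon$ in [1].

We allow any rule $\mathcal A:(0,\infty)^N\to(0,\infty)$ that is symmetric, nondecreasing, homogeneous of degree one, and lies between the arithmetic mean and the maximum. Examples are the power means $\mathcal A_q(y)=(\frac1N\sum_iy_i^q)^{1/q}$ for $1\le q\le\infty$. The rules of [1] are $q=2$ and $q=\infty$.

The *capacity* of $\mathcal A$ is

$$
\mu=\inf_{y>1}\frac{y^p}{\varphi(y)^p-1},\qquad\text{where }\varphi(y)=\mathcal A(y,1,\dots,1).\tag{2}
$$

For power means, $\mu=\Theta(N^{\min(1,p/q)})$ by Lemma 3.

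**Remark 1 (intuition).** An outlier $g$ raises $\tau^p$ by at most $|g|^p/\mu$. So $n$ samples can push the shared denominator to about $(n/\mu)^{1/p}$. Each client effectively clips at this level, which leaves variance $V=(n/\mu)^{(2-p)/p}$.

With momentum averaging, the last gradients of each round escape this clipping. They contribute variance $(n/K)^{(2-p)/p}/K$ per step. Solving $n=V/\varepsilon^4$ for these two variances gives the two terms in (1).

## IV. Convergence Analysis

### A. Assumptions

Fix $p\in(1,2)$, and write $f^*=\inf f$.

**Assumption 1 (smoothness).** Each $\nabla f_i$ is $1$-Lipschitz, and $f(x_0)-f^*\le1$.

**Assumption 2 (bounded $p$-th moment).** For all $x$ and $i$, the noise $\xi=\nabla f_i(x,\zeta)-\nabla f_i(x)$ satisfies $\mathbb E\xi=0$ and $\mathbb E\|\xi\|_p^p\le1$.

**Assumption 3 (bounded heterogeneity).** For all $x$ and $i$, $\|\nabla f_i(x)-\nabla f(x)\|\le1$.

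By rescaling, other fixed positive bounds change only the constants below. The $\ell_p$ norm sums the coordinate moments, as suits a coordinatewise method. We measure stationarity by the quantity used in [1]:

$$
\mathcal G=\frac1{KT}\sum_{t=0}^{T-1}\sum_{k=1}^K\|\nabla f(\bar x_{t,k})\|^2 .
$$

### B. Matching bounds

**Theorem 1 (upper bound).** For each $\delta\in(0,1)$ there are $A,c,C_0>0$, depending only on $p,\beta_1,\beta_2,\delta$, with the following property. Let $0<\varepsilon\le c$ and

$$
n\ge\max\Big\{(\varepsilon^{-2p}/H)^{\frac1{p-1}},\ \varepsilon^{-\frac{3p-2}{p-1}}\Big\},\qquad
T\ge\begin{cases}\varepsilon^{-2},&K=1,\\ \varepsilon^{-3},&K\ge2.\end{cases}\tag{3}
$$

If $\mathcal A$ is not a power mean, suppose also that $T\ge N^2$. Take

$$
\lambda=A(n\varepsilon^4)^{1/(2-p)},\qquad \alpha=\frac{c\lambda}{KT\varepsilon^2}.
$$

Then, under Assumptions 1–3, $\mathcal G\le C_0\varepsilon^2$ with probability at least $1-\delta$.

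**Theorem 2 (lower bound).** For each $\delta\in(0,1)$ there is $c>0$, depending only on $p,\beta_1,\delta$, with the following property. Let $0<\varepsilon\le\varepsilon_0(N,K,p,\beta_1,\delta)$ and

$$
n\le c\,(\varepsilon^{-2p}/H)^{1/(p-1)}.
$$

For every $\alpha,\lambda>0$ and $\beta_2\in[0,1)$, there is a problem satisfying Assumptions 1–3, with $f_1=\dots=f_N$, on which the following holds with probability at least $1-\delta$. All points $x_{t,k,i}$ and $\bar x_{t,k}$ with $t<T$ and $k\le K$ have gradient norm at least $\varepsilon$.

### C. Exact speedup

Let $n^*$ be the least value of $NKT$ for which some pair $(\alpha,\lambda)$ gives $\Pr(\mathcal G\le\varepsilon^2)\ge2/3$ on every problem satisfying Assumptions 1–3, in any dimension. The *speedup* is the factor by which the work per client, $n^*/N$, falls relative to $N=K=1$.

**Corollary 1 (speedup law).** For every $N,K,\mathcal A$ and all sufficiently small $\varepsilon$,

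$$
n^*=\Theta\big((\varepsilon^{-2p}/H)^{1/(p-1)}\big),\qquad \text{speedup}=\Theta\big(NH^{1/(p-1)}\big).
$$

The constants depend only on $p,\beta_1,\beta_2$.

With restart, this gives the following orders.

| Server rule | Capacity | Speedup | At $p=3/2$ |
|---|---|---|---|
| Maximize $\hat v$ | $1$ | $N$ | $N$ |
| Average $\hat v$ | $N^{p/2}$ | $N^{1+\frac{p(2-p)}{4(p-1)}}$ | $N^{11/8}$ |
| Average $\sqrt{\hat v}$ | $N$ | $N^{\frac p{2(p-1)}}$ | $N^{3/2}$ |

Since $\mu\le4N$, averaging $\sqrt{\hat v}$ is optimal among the allowed rules, up to constants.

**Remark 2 (communication complexity).** With momentum averaging, each speedup in the table is capped at $NK^{1/(p-1)}$. Synchronizing after every step therefore gives only linear speedup, whatever the rule. For $K\le\mu^{1-p/2}$, a longer interval reduces the number of gradients by the factor $K^{1/(p-1)}$, and the number of rounds by $K^{p/(p-1)}$. The main algorithm of [1] has its full speedup once $K\ge N^{1/4}$.

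**Corollary 2 (shared learning rates).** Replace the local step by $x_{k+1}=x_k-\Gamma_tm_k$, where $\Gamma_t\in(0,\gamma]^d$ is fixed before round $t$. Suppose each coordinate of $\Gamma_t$ is a function of the past gradient entries in that coordinate, and equals $\gamma$ while those entries are all zero. Then, for every $\gamma>0$, the conclusion of Theorem 2 holds with $H=1$.

This covers FedAvg, and FedLALR with clients forced to use the broadcast rate. The extra speedup thus disappears when the rates are not client-specific.

**Corollary 3 (optimal exponent).** Let the server average $\hat v$, and let $N=\lceil\varepsilon^{-4/p}\rceil$. Then $O(\varepsilon^{-(3p-2)/(p-1)})$ gradients give $\mathcal G=O(\varepsilon^2)$ with probability $1-\delta$ in each of these settings:

- restart, $K=1$, and any $p\in(1,2)$;
- momentum averaging, $K=\lceil\varepsilon^{p-2}\rceil$, and $p\le5/4$.

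Superlinear speedup does not conflict with the minimax bound of [4]. One-client AMSGrad is suboptimal, and adding clients closes the gap.

## V. Conclusion

We determined the speedup of FedLALR under heavy-tailed noise for every allowed synchronization rule. It is governed by the server's response to one outlying client, and by how often momentum is exchanged.

The results concern worst-case complexity at fixed confidence, with fixed $\beta_1$ and a constant base learning rate. The upper bound uses a large, tuned $\lambda$. The lower bound uses high dimension and takes $\varepsilon$ small relative to $N$ and $K$. We leave open the speedup when $\lambda$ is kept at a small default value.

## Appendix 1: Proof of Theorem 1

Write $\beta=\beta_1$ and

$$
\rho=\frac\beta{1-\beta},\quad R=\frac8\delta,\quad G=1+\sqrt{2R},\quad \gamma=\frac\alpha\lambda,\quad V=\lambda^{2-p},\quad M=H^{\frac2{2-p}}.
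$$

Then $M\le\mu\le4N$ by Lemma 3. We take $A\ge4G$ and $c\le1/A$. Constants $C$ depend only on $p,\beta_1,\beta_2,\delta$, and **not** on $A$ or $c$.

Condition (3) and $\varepsilon\le c$ give

$$
\lambda^p\ge An/M\ge KT,\qquad \lambda^{1-p}\le\varepsilon,\qquad \lambda\ge\max(4G,K),\tag{4}
$$

$$
\gamma K\le c,\qquad \gamma(K-1)\le\varepsilon,\qquad 1/T\le c\gamma K,\qquad \gamma V/N\le\varepsilon^2.\tag{5}
$$

For $\lambda\ge K$, we used $\lambda^2=\lambda^pV\ge KT\cdot n\varepsilon^4\ge K^2$.

For a server state $(x,m,\tau)$, define

$$
\Gamma=\alpha/\tau,\qquad z=x-\rho\Gamma m,\qquad F=\|\nabla f(z)\|^2,\qquad \Phi=f(z)-f^*+\gamma^2\|m\|^2.
$$

Call the state *regular* if $\tau\le2\lambda$ and $\Phi\le R$. Since always $\tau\ge\lambda$, a regular state has $\gamma/2\le\Gamma\le\gamma$.

**Lemma 1 (one round).** Let $c$ be small enough. Condition on a round starting from a regular state, and let $(x^+,m^+,\tau^+)$ be its outcome. There are functions $\tilde m$ and $\tilde\tau\ge\tau$ of that round's samples such that, with $\tilde\Phi=\Phi(x^+,\tilde m,\tilde\tau)$,

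$$
\begin{aligned}
\text{(A1)}\quad&\Pr\big((\tilde m,\tilde\tau)\ne(m^+,\tau^+)\big)\le C/(AT),\\
\text{(A2)}\quad&\mathbb E\|\tilde\tau^p-\tau^p\|_1\le C\lambda^p/(AT),\\
\text{(A3)}\quad&\mathbb E\tilde\Phi\le\Phi-\tfrac{1-\beta}8\big(\gamma KF+\gamma^2\|m\|^2\big)+1/T,\\
\text{(A4)}\quad&\mathbb E\|\bar x_k-z\|^2\le C(\varepsilon^2+\gamma^2\|m\|^2)\quad\text{for }k\le K.
\end{aligned}
$$

**Proof of Theorem 1.** Call the event in (A1) a *mismatch*. Let $S$ be the first $t$ such that state $t$ is not regular or round $t-1$ has a mismatch, capped at $T$. The event $\{t<S\}$ is determined before round $t$.

Let $\tilde\Phi_t$ be the value produced by round $t-1$. It equals $\Phi_t$ for $1\le t<S$. Since $\Phi_0\le1$, summing (A3) gives

$$
\mathbb E\tilde\Phi_S+\frac{1-\beta}8\,\mathbb E\sum_{t<S}\big(\gamma KF_t+\gamma^2\|m_t\|^2\big)\le2.\tag{6}
$$

If $S<T$, one of three events has occurred.

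- There was a mismatch. By (A1), this has probability at most $C/A$.
- There was no mismatch, but a coordinate of $\tau_S$ exceeds $2\lambda$. Then the increments in (A2) sum to at least $\lambda^p$, which has probability at most $C/A$.
- We have $\tilde\Phi_S>R$. By (6), this has probability at most $\delta/4$.

Choose $A$ so large that $\Pr(S<T)\le\delta/2$. Smoothness, (A4) and (6) give

$$
\mathbb E\,\frac1{KT}\sum_{t<S}\sum_k\|\nabla f(\bar x_{t,k})\|^2\le\frac CT\Big(\frac1{\gamma K}+T\varepsilon^2+1\Big)\le\frac{C\varepsilon^2}c .
$$

Markov's inequality completes the proof. ∎

### A. Bounding one client

Fix a regular state and a client $i$, and put $a=\nabla f_i(z)$. Since $F\le2(f(z)-f^*)\le2R$, we have $\|a\|\le G\le\lambda/4$. Write

$$
g_k=a+\xi_k+e_k,\qquad e_k=\nabla f_i(x_k)-a,\qquad D=\max_{k\le K}\|x_k-z\|,
$$

so that $\|e_k\|\le D$.

The factors $\theta_k=\tau/\tau_k\in(0,1]$ are nonincreasing in $k$. We have $x_{k+1}=x-\Gamma U_k$, where

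$$
U_k=m\sum_{s=1}^k\beta^s\theta_s+\sum_{l=1}^kw_{l,k}g_l,\qquad w_{l,k}=(1-\beta)\sum_{s=0}^{k-l}\beta^s\theta_{l+s}.
$$

Let $U=U_K$. Let $U^0=\sum_{k=1}^Km_k$ be the same expression with every $\theta_s$ replaced by $1$. Finally, put

$$
Z=\sum_{k}|g_k|^p\,\mathbf 1\{|g_k|>\lambda\},\qquad \mathcal E=\gamma K\varepsilon^2+c\gamma^2\|m\|^2+c\gamma KF.
$$

**Lemma 2.** The following bounds hold.

- (a) $\mathbb ED\le C(\varepsilon+\gamma\|m\|)$ and $\mathbb ED^2\le C(\varepsilon^2+\gamma^2\|m\|^2+\gamma^2KV)$.
- (b) $\mathbb E\|Z\|_1\le CK$ and $\Pr(Z\ne0)\le CK\lambda^{-p}\le C/T$.
- (c) $\mathbb E\|U-U^0\|\le CK(\varepsilon+\gamma\|m\|)$.
- (d) $\gamma^2(KV+K^2\,\mathbb ED^2+\operatorname{Var}U)/N\le C\mathcal E$.

*Proof.* Let $I_l=\mathbf 1\{|\xi_l|>\lambda/2\}$ and $\xi_l'=\xi_l(1-I_l)$. Define the vector

$$
W=\max_{s\le K}\Big|\sum_{l\le s}\xi'_l\Big|+\Big(1+\frac2{\sqrt{1-\beta_2}}\Big)\lambda\sum_{l\le K}I_l .
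$$

Given the past, each of $\xi'_l$ and $\lambda I_l$ has expected squared norm at most $4V$. Each has a conditional mean of $\ell_1$ norm at most $4\lambda^{1-p}$. Subtracting these means and applying Doob's inequality in each coordinate gives

$$
\mathbb E\|W\|^2\le C(KV+K^2\lambda^{2-2p})\le CKV.\tag{7}
$$

The weights $w_{l,k}$ are nonincreasing in $l$, and $0\le w_{l,k}\le\theta_l\le1$. Summation by parts therefore bounds $|\sum_lw_{l,k}\xi'_l|$ by the first term of $W$ on every sample path.

Also, $\tau_l\ge\sqrt{1-\beta_2}\,|g_l|$ implies

$$
\theta_l|\xi_l|\le2\lambda/\sqrt{1-\beta_2}+|a|+|e_l|.
$$

Applying this where $I_l=1$, we obtain

$$
\Big\|\sum_{l\le k}w_{l,k}(\xi_l+e_l)\Big\|\le\|W\|+2KD.\tag{8}
$$

(a) We have $x_k-z=\Gamma(\rho m-U_{k-1})$. The triangle inequality and (8) give, respectively,

$$
D\le\gamma\Big(\rho\|m\|+(K-1)G+\sum_{l<K}\|\xi_l\|+KD\Big),
$$

$$
D\le\gamma\big(\rho\|m\|+(K-1)G+\|W\|+2KD\big).
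$$

Absorb the terms in $D$ using $\gamma K\le1/4$. Then use $\mathbb E\|\xi_l\|\le1$ in the first inequality, (7) in the second, and (5) in both.

(b) If a coordinate has $|g|>\lambda$, then $|\xi|\ge|g|/2$ or $|e|\ge|g|/4$. Hence

$$
|g|^p\mathbf 1\{|g|>\lambda\}\le4|\xi|^p+16e^2/V.
$$

By (a) and regularity, $\mathbb ED^2\le CV$. This proves the first claim. The second follows because $Z\ne0$ implies $\|Z\|_1>\lambda^p$.

(c) If $Z=0$, then every $\theta_k=1$ and $U=U^0$. Summing by parts in both $U$ and $U^0$ gives

$$
\|U-U^0\|\le\mathbf 1_{Z\ne0}\big(\rho\|m\|+KG+2\|W\|\big)+KD+\sum_l\|\xi_lI_l\|_1 .
$$

By (b) and (5), the term in $m$ has expectation at most $C\gamma K\|m\|$. The terms in $G$, $W$ and $\xi_lI_l$ each have expectation at most $CK\lambda^{1-p}\le CK\varepsilon$. These three bounds use, respectively, (b) with $K\le\lambda$, Cauchy–Schwarz with (b) and (7), and Assumption 2. Part (a) handles $KD$.

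(d) The bound on $KV+K^2\,\mathbb ED^2$ follows from (a) and (5).

Let $U^a$ be $U^0$ with every $g_l$ replaced by $a$. This vector is deterministic, and (8) gives

$$
\|U-U^a\|\le\mathbf 1_{Z\ne0}(\rho\|m\|+KG)+\|W\|+2KD.
$$

Thus $\operatorname{Var}U\le C(\|m\|^2/T+K^3\lambda^{-p}+KV+K^2\,\mathbb ED^2)$. Finally, $1/T\le c$ and $K^3\lambda^{-p}\le KV$. ∎

### B. Proof of A1, A2, A3, A4

Given the starting state, the clients are independent.

**The denominator.** Define

$$
\tilde\tau=\min\Big\{\tau^+,\ \Big(\tau^p+\frac4\mu\sum_iZ_i\Big)^{1/p}\Big\}.
$$

Lemma 2(b) and $\lambda^p\ge An/\mu$ give (A2).

In each coordinate, either $\tau_{K,i}=\tau$ or $\tau_{K,i}^p\le Z_i$. For a power mean, Lemma 3(b) therefore gives $\tilde\tau=\tau^+$ always. For any other rule, (2) gives $\tilde\tau=\tau^+$ unless two clients have $Z_i\ne0$. Since $T\ge N^2$, that event has probability at most

$$
(CNK\lambda^{-p})^2\le\frac{CM^2}{A^2T^2}\le\frac C{AT}.
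$$

**The momentum.** Under restart, put $\tilde m=0$, and note that $m=0$. Under averaging,

$$
m_{K,i}=\beta^Km+(1-\beta^K)a_i+Y_i+e_i',\qquad Y_i=(1-\beta)\sum_l\beta^{K-l}\xi_{l,i},
$$

where $\|e'_i\|\le D_i$. We have $\mathbb EY_i=0$, and $\mathbb E\|Y_i\|_p^p\le1$ by convexity.

Set $b=\lambda K^{1/(2-p)}$. Obtain $\tilde m$ from $m^+$ by replacing each $Y_i$ with $Y_i'=Y_i\mathbf 1\{|Y_i|\le b\}$. Since $M\le K^{2/(2-p)}$, (4) gives $b^p\ge ANT$. Hence $\Pr(\tilde m\ne m^+)\le1/(AT)$, which completes (A1).

Moreover, $\mathbb E\|Y'_i\|^2\le b^{2-p}=KV$ and $\|\mathbb EY_i'\|\le b^{1-p}\le\varepsilon$. By Lemma 2,

$$
\gamma^2\operatorname{Var}\tilde m\le C\mathcal E,\qquad \|\mathbb E\tilde m\|\le\beta\|m\|+\sqrt F+C(\varepsilon+\gamma\|m\|).
$$

Using $(\beta s+y)^2\le\beta s^2+y^2/(1-\beta)$ and $\gamma\le c$, we get

$$
\gamma^2\,\mathbb E\|\tilde m\|^2\le\beta\gamma^2\|m\|^2+C\mathcal E.\tag{9}
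$$

**The descent step.** Put $\eta=1-\tau/\tilde\tau\in[0,1)^d$. The auxiliary point of $(x^+,\tilde m,\tilde\tau)$ is $\tilde z=z-\Gamma P$, where

$$
P=\bar U+\rho(\tilde m-m)-\rho\,\eta\tilde m .
$$

Since $\eta\le(\tilde\tau^p-\tau^p)/\lambda^p$, (A2) gives $\mathbb E\|\eta\|_\infty^2\le C/T$. By (5) and (9),

$$
\begin{aligned}
\frac\gamma K\big(\mathbb E\|\eta\tilde m\|\big)^2&\le\frac{C\gamma}{KT}\,\mathbb E\|\tilde m\|^2\le C\mathcal E,\\
\gamma^2\,\mathbb E\|\eta\tilde m\|^2&\le\frac{C\gamma^2}T\|\mathbb E\tilde m\|^2+2\gamma^2\operatorname{Var}\tilde m\le C\mathcal E.
\end{aligned}\tag{10}
$$

Under averaging, the momentum recursion gives $\bar U^0+\rho(m^+-m)=\sum_k\bar g_k$, and we set $K_0=K$. Under restart, $\bar U^0=\sum_l(1-\beta^{K-l+1})\bar g_l$, and we set $K_0=\sum_{s=1}^K(1-\beta^s)$. In both cases, $(1-\beta)K\le K_0\le K$.

Let $r=\mathbb EP-K_0\nabla f(z)$. Lemma 2(a,c) and $\|\mathbb E(\tilde m-m^+)\|\le\varepsilon$ give

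$$
\|r\|\le CK(\varepsilon+\gamma\|m\|)+\rho\,\mathbb E\|\eta\tilde m\|.
$$

With (10) and Lemma 2(d), this yields

$$
\frac\gamma K\|r\|^2\le C\mathcal E,\qquad \gamma^2\operatorname{Var}P\le C\mathcal E.
$$

Since $\gamma K\le c$, we also have $\gamma^2\,\mathbb E\|P\|^2\le C\mathcal E$. Smoothness and Young's inequality now give

$$
\begin{aligned}
\mathbb Ef(\tilde z)&\le f(z)-\tfrac{1-\beta}2\gamma KF+\gamma\sqrt F\,\|r\|+\tfrac{\gamma^2}2\,\mathbb E\|P\|^2\\
&\le f(z)-\tfrac{1-\beta}4\gamma KF+C\mathcal E.
\end{aligned}
$$

Add (9), and take $c$ so small that $Cc\le(1-\beta)/8$ for the resulting constant. Since $\gamma K\varepsilon^2=c/T$, this proves (A3).

**The averaged iterates.** By independence,

$$
\mathbb E\|\bar x_k-z\|^2\le\max_i(\mathbb ED_i)^2+\frac1N\max_i\mathbb ED_i^2.
$$

Lemma 2(a) and (5) give (A4). ∎

### C. Technical lemma

**Lemma 3 (capacity).**

- (a) Every allowed rule has $1\le\mu\le4N$.
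- (b) Let $\mu_q=N^{\min(1,p/q)}$. For $y_1,\dots,y_N\ge1$,
$$
\mathcal A_q(y)^p\le1+\mu_q^{-1}\sum_{i:\,y_i>1}y_i^p .
$$
The capacity of $\mathcal A_q$ lies in $[\mu_q,4\mu_q]$.
- (c) For every allowed rule, there are $\kappa>1$ and an integer $\nu\ge1$ with $\varphi(\kappa)^\nu\ge2$ and $\nu\kappa^p\le12\mu$.

*Proof.* (a) Use $\varphi(y)\le y$ and $\varphi(2)\ge1+1/N$.

(b) For $q\le p$, use $\mathcal A_q\le\mathcal A_p$. For $p<q<\infty$, use subadditivity of $s\mapsto s^{p/q}$. The case $q=\infty$ is immediate. The inequality gives $\mu\ge\mu_q$. The upper bound on $\mu$ follows from (a) if $q\le p$, and from letting $y\to\infty$ in (2) otherwise.

(c) Choose $y>1$ with $y^p\le2\mu(\varphi(y)^p-1)$.

If $\varphi(y)\le2$, take $\kappa=y$ and $\nu=\lceil1/(\varphi(y)-1)\rceil$. The claims follow from Bernoulli's inequality and $\varphi(y)^p-1\le3(\varphi(y)-1)$.

Otherwise, take $\kappa=2y/\varphi(y)$ and $\nu=1$, so that $\kappa^p\le8\mu$. Since $\varphi(s)/s=\mathcal A(1,1/s,\dots,1/s)$ is nonincreasing, $\varphi(\kappa)\ge2$. ∎

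## Appendix 2: Proof of Theorem 2

**Reductions.** Take $x_0=0$ and write $\beta=\beta_1$. It suffices to build problems with smoothness $6$, initial gap at most $2$, and $\mathbb E\|\xi\|_p^p\le4^p$. Indeed, replacing every sample loss $f(x,\zeta)$ by $\frac38f(2x/3,\zeta)$ then gives Assumptions 1–3. This divides gradients by $4$ and rescales $\alpha,\lambda$ by constants.

Next, divide $\alpha$, $\lambda$ and all denominators by $\sqrt{1-\beta_2}$. The iterates are unchanged, and the following facts hold in each coordinate, for every $\beta_2$.

- **(F1)** Server denominators are nondecreasing, as are client denominators within a round. Also, $\tau_{t,k,i}\ge\max(\lambda,|g_{t,k,i}|,|m_{t,k,i}|)$ and $\tau_{t+1}\ge|g_{t,k,i}|/N$. The bound on the momentum follows by induction, since $\mathcal A$ dominates the mean.
- **(F2)** Suppose the coordinate receives only one nonzero gradient entry, of magnitude $b$. The receiving client's denominator is at most $\lambda+b$. If $b\le\lambda\mu^{1/p}$, all denominators in later rounds are at most $3\lambda$, because $\varphi(y)\le1+y\mu^{-1/p}$.

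We choose a small constant $c_1=c_1(p,\delta)\le1$, and then $c$. Put $Q=c^{-(p-1)/p}$.

Shorter runs are prefixes of longer ones, so we may take $T$ as large as the theorem permits. For small $\varepsilon$,

$$
QH^{1/p}\le\frac{n^{1/p}}{n\varepsilon^2}\le2QH^{1/p}.\tag{11}
$$

Define

$$
B=(n/\mu)^{1/p},\qquad \gamma_*=\frac{c_1}{KT\varepsilon^2}.
$$

Below, $\approx$ and $O(\cdot)$ hide factors that depend only on $N,K,p,\beta,\delta$. By (11), $B\approx\varepsilon^{-2/(p-1)}$ and $\gamma_*B=O(1)$. Taking $Q\ge4/c_1$ also ensures $\gamma_*B\ge1$.

In each case we analyze an *ideal run*, whose stochastic gradients are those of a linear objective. If this run stays in the linear region of $f$, then the actual run coincides with it by induction.

### A. Small learning rates: $\alpha\le\gamma_*\max(\lambda,B)$

Here the noise inflates the denominator, and the algorithm moves too slowly.

**The problem.** In dimension one, let

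$$
f'(x)=-\min\{\varepsilon,\ (1/\varepsilon+\varepsilon-x)_+\}.
$$

Use sample losses $(Y/\varepsilon)f$, where $Y\ge0$, $\mathbb EY=\varepsilon$ and $\mathbb EY^p\le1$. The ideal run has $g=-Y$, and the linear region is $x\le1/\varepsilon$.

To define $Y$, put $r=(1+p)/2$, $y_s=2^{-s}B$ and $a_0=1-2^{-(p-1)/2}$. With $\kappa,\nu$ from Lemma 3(c), set

$$
\Pr(Y=\kappa y_s)=\pi_s=a(\kappa B)^{-p}2^{rs}\quad(0\le s\le s_0),
$$

and $Y=0$ otherwise. For $a\le a_0$ we have $\mathbb EY^p\le1$, and

$$
\mathbb EY=a(\kappa B)^{1-p}\sum_{s\le s_0}2^{(r-1)s}.
$$

The first term is $O(\varepsilon^2)$, and consecutive partial sums have ratio at most $3$. So we can choose $s_0$ and $a\in[a_0/3,a_0]$ with $\mathbb EY=\varepsilon$.

Then $2^{(r-1)s_0}\approx1/\varepsilon$ and $y_{s_0}\approx1$. In particular, $\sum_s\pi_s\le\varepsilon/y_{s_0}\le1/(NK)$ for small $\varepsilon$, so the distribution is well defined.

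**Growth of the denominator.** A round contains a sample equal to $\kappa y_s$ with probability at least $NK\pi_s/2$. If $\tau_t<y_s$, such a round multiplies $\tau_t$ by at least $\varphi(\kappa)$. The expected number of rounds with $y_s/2\le\tau_t<y_s$ is therefore at most

$$
\frac{2\nu}{NK\pi_s}\le\frac{24}a\,T2^{-rs}.
$$

If $\tau_t<y_{s_0}/2$, a sample equal to $\kappa y_{s_0}$ adds at least $y_{s_0}/(2N)$ to $\tau_t$. The expected number of rounds in this lowest range is thus at most $24NT2^{-rs_0}/a$.

Summing over all ranges, and using $r>1$, we obtain for small $\varepsilon$

$$
\mathbb E\sum_{t<T}\frac1{\max(\tau_t,\,y_{s_0}/N)}\le\frac{C_pT}B\big(1+N^22^{-(r-1)s_0}\big)\le\frac{2C_pT}B,
$$

where $C_p\ge1$ depends only on $p$. The same sum is also at most $T/\lambda$.

**Distance travelled.** The momentum weights of one sample sum to at most $1$. By (F1), a sample $Y$ drawn in round $t$ therefore contributes at most

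$$
\frac{\alpha Y}{N\max(\tau_t,\,y_{s_0}/N)}
$$

to $x_T$, including its effect in later rounds. Since $Y$ is independent of $\tau_t$,

$$
\mathbb Ex_T\le\frac{2C_p\,\alpha KT\varepsilon}{\max(\lambda,B)}\le\frac{2C_pc_1}\varepsilon .
$$

Take $c_1\le\delta/(4C_p)$. The server iterates are nondecreasing, so with probability at least $1-\delta$ they are all at most $1/(2\varepsilon)$.

Each local step has length at most $\alpha\min(1,\kappa B/\lambda)\le\kappa\gamma_*B=O(1)$. For small $\varepsilon$, all local iterates are then at most $1/\varepsilon$, as required.

### B. Large learning rates: $\alpha>\gamma_*\max(\lambda,B)$

Here outliers raise the objective faster than descent lowers it. We use the following function, which is constructed in Section C below.

**Lemma 4.** Let $h>0$, $\ell_0\ge0$ and $0<\varepsilon\le1$. In any finite dimension there is $f\ge0$, with $f(0)=2$ and a $6$-Lipschitz gradient, such that $\nabla f(x)=-\varepsilon\mathbf e_0$ whenever both of the following hold:

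- no $|x^{(j)}|$ with $j\ne0$ lies in $(\ell_0,\ell_0+3\sqrt h)$;
- $u(x)=2-\varepsilon x^{(0)}+h\,\#\{j\ne0:|x^{(j)}|>\ell_0\}$ is at least $1$.

**The oracle.** We declare some query slots $(t,k,i)$ *active*, and give each its own coordinate. For $b\ge1$, let $\zeta=\pm b$ with probability $b^{-p}/2$ each, and $\zeta=0$ otherwise. The ideal gradient is $-\varepsilon\mathbf e_0+\zeta\mathbf e_{(t,k,i)}$ at an active slot, and $-\varepsilon\mathbf e_0$ at any other slot.

Fixed sample losses realize this oracle. In the ideal run, coordinate $0$ is deterministic, common to all clients, and strictly increasing. Its value thus identifies $(t,k)$. Choose smooth bumps $\chi_{t,k}:\mathbb R\to[0,1]$ with disjoint supports, each equal to $1$ at the corresponding value. Put

$$
f_i(x,\zeta)=f(x)+\zeta\sum_{(t,k):\ (t,k,i)\text{ active}}\chi_{t,k}(x^{(0)})\,\iota\sin\big(x^{(t,k,i)}/\iota\big).
$$

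For small $\iota>0$, the noise at any $x$ has at most two nonzero entries, each at most $|\zeta|$ in magnitude. So $\mathbb E\|\xi\|_p^p\le2$. A slot's coordinate is still zero when that slot is queried, so the noise there is exactly the ideal one.

**The parameters.** There are two regimes.

| Regime | Active slots | Number $J$ per round | $\mu'$ |
|---|---|---|---|
| (I) $H=\mu^{1-p/2}$ | all | $NK$ | $\mu$ |
| (II) averaging, with $H=K<\mu^{1-p/2}$ | those with $k=K$ | $N$ | $1$ |

Set $B'=(JT/\mu')^{1/p}$, $\gamma=\alpha/\lambda$ and $b=B'\gamma_*/\gamma$. In both regimes $B'\ge B$, and (11) gives

$$
\gamma_*B'/N\ge c_1Q/\sqrt{\mu'},\qquad \gamma_*B'=O(1).\tag{12}
$$

The hypothesis on $\alpha$ gives $b\le B'\min(1,\lambda/B)$. Hence $b\le\lambda$ in (I), and $b\le\lambda\mu^{1/p}$ in (II).

**Case $b\ge1$.** After an outlier, its coordinate moves only in one direction during local steps.

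In (I), (F2) shows that the receiving client moves at least $(1-\beta)\gamma b/2$ at once. Averaging divides this by $N$. We set $\ell_0=0$ and $c_\beta=(1-\beta)/2$.

In (II), the coordinate has a deterministic magnitude $\ell_0$ at the start of the next round, the same for every slot. Every client then holds momentum of magnitude $(1-\beta)b/N$. By (F2), its first step adds at least $\beta(1-\beta)\gamma b/(3N)$. We set $c_\beta=\beta(1-\beta)/3$, which is positive in this regime.

In both regimes, let $\ell=c_\beta\gamma_*B'/N$. No query point or averaged query point has a slot coordinate with magnitude in $(\ell_0,\ell_0+\ell)$. An outlier from round $s$ leaves magnitude at least $\ell_0+\ell$ in every round $t\ge s+2$.

In one round, $\varepsilon x^{(0)}$ increases by at most $w=\gamma K\varepsilon^2$. Since $\gamma\le\gamma_*B'=O(1)$, we have $w\le1/4$ for small $\varepsilon$. Choose

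$$
h=\frac{2wb^p}J=\frac{2c_1B'b^{p-1}}{JT}\le\frac{2c_1}{\mu'} .
$$

By (12), $3\sqrt h\le\ell$ once $c_\beta c_1Q\ge3\sqrt{2c_1}$. We choose $c$ to ensure this, which gives the first condition of Lemma 4.

Let $X_s$ count the outliers in round $s$. These variables are independent and $\operatorname{Bin}(J,b^{-p})$, so

$$
\mathbb E\,e^{w/h-X_s}\le\exp\big(Jb^{-p}(\tfrac12-1+e^{-1})\big)\le1.
$$

The maximal inequality for nonnegative supermartingales gives

$$
\Pr\Big(\max_t\sum_{s\le t}(w-hX_s)\ge\tfrac12\Big)\le e^{-1/(2h)}\le e^{-1/(4c_1)}\le\delta
$$

for small $c_1$. Outside this event, every query point and averaged query point of round $t$ satisfies

$$
u\ge2-2w-\sum_{s\le t-2}(w-hX_s)\ge1.
$$

This is the second condition of Lemma 4.

**Case $b<1$.** Now $\gamma>\gamma_*B'\ge1$ and $\alpha>\gamma_*B\ge1$. Hence $\gamma'=\alpha/\max(\lambda,1)\ge1$.

Make every slot active, and use magnitude $1$ in place of $b$, so that every query produces an outlier. Set

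$$
\ell_0=0,\qquad \ell=\frac{(1-\beta)\gamma'}{2N},\qquad h=\ell^2/9.
$$

By (F2), every nonzero slot coordinate has magnitude at least $\ell$. After $j$ steps, each local or averaged iterate has at least $j$ such coordinates.

By (F1), one step increases $\varepsilon x^{(0)}$ by at most $\alpha\varepsilon^2/\max(\lambda,\varepsilon)\le\gamma'\varepsilon$. This is at most $h$ when $\varepsilon\le(1-\beta)^2/(36N^2)$. Thus $u\ge2$ throughout, and Lemma 4 applies. ∎

### C. Proof of Lemma 4

Put $\varsigma=\sqrt{h/2}$. Let $\psi$ be the even function with $\psi(0)=0$ and, for $s\ge0$,

$$
\psi'(s)=\varsigma\sin\big((s-\ell_0)/\varsigma\big)\,\mathbf 1\{\ell_0\le s\le\ell_0+\pi\varsigma\}.
$$

It rises from $0$ to $h$ over an interval of length $\pi\varsigma<3\sqrt h$. The function $\psi'$ is $1$-Lipschitz, and $(\psi')^2$ has a $2$-Lipschitz derivative.

Let $\omega(y)$ equal $0$ for $y\le-1$, equal $(1+y)^2/4$ for $|y|\le1$, and equal $y$ for $y\ge1$. Define

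$$
u=2-\varepsilon x^{(0)}+\sum_{j\ne0}\psi(x^{(j)}),\qquad \sigma=1+\sum_{j\ne0}\psi'(x^{(j)})^2,\qquad f=\sigma\,\omega(u/\sigma).
$$

Then $f\ge0$ and $f(0)=2$. With $y=u/\sigma$,

$$
\nabla f=\omega'(y)\nabla u+\big(\omega(y)-y\omega'(y)\big)\nabla\sigma .
$$

At the points described in the lemma, the two definitions of $u$ agree, $\sigma=1$ and $y\ge1$. So $\nabla f=-\varepsilon\mathbf e_0$ there.

The gradient is locally Lipschitz, and almost everywhere

$$
\nabla^2f=\omega'\nabla^2u+(\omega-y\omega')\nabla^2\sigma+\frac{\omega''}\sigma(\nabla u-y\nabla\sigma)(\nabla u-y\nabla\sigma)^\top .
$$

We have $0\le\omega'\le1$, $0\le\omega-y\omega'\le\frac14$ and $\omega''=\frac12\mathbf 1\{|y|<1\}$. Also, $\|\nabla u\|\le\sqrt\sigma$ and $\|\nabla\sigma\|\le2\sqrt\sigma$. Hence $\|\nabla^2f\|\le1+\frac12+\frac92=6$. ∎

## Appendix 3: Proof of Corollaries 1, 2 and 3

**Corollary 1.** Take $\delta=1/3$. Apply Theorem 1 at accuracy $\varepsilon/\sqrt{C_0}$, and Theorem 2 at accuracy $2\varepsilon$. Since

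$$
\frac{2p}{p-1}>\frac{3p-2}{p-1}>3,
$$

the first requirement on $n$ in (3) implies all other requirements of Theorem 1 when $N,K$ are fixed and $\varepsilon$ is small. For $N=K=1$ we have $H=1$, which gives the speedup. ∎

**Corollary 2.** Follow Appendix 2 with $\mu=H=1$.

If $\gamma\le\gamma_*$, use the function of Section A without noise. Every iterate is at most $\gamma KT\varepsilon\le1/\varepsilon$.

Otherwise, use regime (I) of Section B, where $b=B\gamma_*/\gamma\le B$. The first move after an outlier is exactly $(1-\beta_1)\gamma b$, and coordinate $0$ advances by at most $\gamma\varepsilon$ per step. These two facts replace (F1) and (F2). If $b<1$, take $\gamma'=\gamma$. ∎

**Corollary 3.** In both settings $H\ge\varepsilon^{p-2}$, so the requirement on $n$ in (3) becomes $n\ge\varepsilon^{-(3p-2)/(p-1)}$. Take $T=\lceil\varepsilon^{-s}\rceil$, with $s$ chosen as follows.

In the first setting, let $s=2+\frac p{p-1}-\frac4p$. Then $s\ge2$, because $p^2\ge4(p-1)$.

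In the second, let $s=1+p+\frac1{p-1}-\frac4p$. This function decreases on $(1,5/4]$ and equals $3.05$ at $p=5/4$, so $s\ge3$.

In both settings (3) holds and $NKT=O(\varepsilon^{-(3p-2)/(p-1)})$, so Theorem 1 applies. ∎
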